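# On the Number of Constraints in Convex QP Formulations of Monotone LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone linear complementarity problem (LCP) of order $n$ has a standard formulation as a convex quadratic program (QP) with $2n$ constraints. Wright showed that $n$ suffice when the matrix $M$ is bisymmetric. We place both constructions in one family, valid over closed convex cones, and prove converses for the nonnegative orthant. The converses concern QPs with a fixed Hessian and constraint matrix, whose other data are affine in the right-hand side of the LCP, and whose primal-dual solutions map affinely onto the LCP solutions. Such a QP with $n$ inequalities exists if and only if $M$ is bisymmetric after a positive row scaling. If it is not, and the off-diagonal minors of $M$ of orders one and two are nonzero, at least $2n-2$ inequalities are needed. For very large $n$, almost every positive definite $M$ needs at least $2n-1$, and a set of positive measure needs $2n$.

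**Key words.** Monotone Linear Complementarity Problems, Convex Quadratic Programming, Extended Formulations, Lower Bounds

## 1. Introduction

This paper asks how many inequality constraints a convex QP must have if its primal-dual solutions are to deliver the solutions of a monotone LCP of order $n$. The textbook construction [4, Section 3.1] uses $2n$. Wright [11, Theorems 2 and 3] lowered the count to $n$ under a sufficient condition on the matrix $M$. We replace his condition by a weaker one that, for the nonnegative orthant, is also necessary, and we bound the savings that remain when it fails.

For the orthant, let $\mu(M)$ be the least number of inequalities in a QP formulation. The definition, given in Section 2, fixes $M$ and requires affine dependence on the right-hand side. Auxiliary variables and equality constraints are free. Let $r(M)$ be the largest rank of a diagonal matrix $D$ for which $DM$ is symmetric. For monotone $M$ we prove the following.

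- We have $n\le\mu(M)\le 2n-r(M)$, and $\mu(M)=n$ if and only if $r(M)=n$ (Theorems 1 and 2).
- If the off-diagonal minors of orders one and two are nonzero, then either $\mu(M)=n$ or $\mu(M)\ge 2n-2$ (Theorem 3).
- For $n\ge 10^{26}$, almost every positive definite $M$ has $\mu(M)\in\{2n-1,2n\}$, and both values occur on sets of positive measure (Theorem 4). For these $n$, the textbook formulation is optimal in the worst case.

The closest earlier work is [11], which extends the symmetric case in [4, Section 1.4] and overlaps with a reduction of Robinson [9]. Aghassi, Bertsimas, and Perakis [1] give convex QP formulations of monotone affine variational inequalities. Bemporad and Tatarenko [3] recently made these more compact for linear-quadratic games. Their smallest QP is the textbook formulation of an LCP in the multipliers. Hempel, Goulart, and Lygeros [6] represent every continuous piecewise affine map by a parametric linear program. All these results are constructions, and we know of no earlier converse to Wright's theorem. Our measure of size is modeled on the extended formulations of Yannakakis [12]. Scaling rows to obtain symmetry is a familiar device, as in weighted potential games [8].

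The lower bounds tell a user of QP software when to stop looking for a formulation of this kind with fewer inequalities. They also show that the reduction is fragile: an arbitrarily small change in one entry of a symmetric matrix can raise $\mu$ from $n$ to at least $2n-2$.

Section 2 fixes the definitions, and Section 3 gives the constructions. Sections 4 and 5 contain the lower bounds. We close with examples in Section 6.

## 2. Background

Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^*=\{v\mid v^Tx\ge0\text{ for all }x\in K\}$. The LCP is to find $x$ with

$$x\in K,\qquad w=Mx-q\in K^*,\qquad x^Tw=0. \tag{1}$$

Throughout, $M$ is *monotone*, that is, $x^TMx\ge0$ for all $x$. Positive definite matrices need not be symmetric. The standard QP minimizes $x^T(Mx-q)$ subject to the two cone constraints in (1).

Wright assumes an orthogonal splitting $\mathbb R^n=T\oplus T^\perp$ whose projections map $K$ into itself, and with respect to which $M$ is *bisymmetric*:

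$$M=\begin{bmatrix}S&A\\-A^T&Q\end{bmatrix},\qquad S,Q\text{ symmetric positive semidefinite}. \tag{2}$$

His QP constrains only the component of $x$ in $T$ and the component of $w$ in $T^\perp$.

To count constraints, we take $K=\mathbb R^n_+$. A single instance can be "formulated" by solving it first, so some uniformity in $q$ is necessary. Consider the programs

$$\min_p\ \tfrac12p^THp-(Cq+c)^Tp\quad\text{subject to}\quad Fp-Bq-b\in\mathbb R^m_+\times\{0\}, \tag{3}$$

where $H$ is symmetric positive semidefinite. The data $H,F,B,C,b,c$ may depend on $M$ in any way, but not on $q$. The numbers of variables and equalities are arbitrary. The Karush-Kuhn-Tucker (KKT) points $(p,\lambda)$ of (3) are defined by

$$Hp-Cq-c=F^T\lambda,\qquad Fp-Bq-b=(z,0),\qquad\lambda=(y,\eta), \tag{4a}$$

$$y,z\in\mathbb R^m_+,\qquad y^Tz=0. \tag{4b}$$

**Definition.** A *formulation of size $m$* for $M$ consists of a family (3) and an affine map $R(q,p,\lambda)$ such that, for every $q\in\mathbb R^n$, $R$ maps the set of KKT points onto the solution set of (1). The least size is denoted by $\mu(M)$. A formulation is *reversible* if some affine function of $(q,x)$ sends each solution $x$ to a KKT point from which $R$ recovers $x$.

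The standard formulation and those of Wright are reversible. Our lower bounds on $\mu(M)$ assume neither reversibility nor uniqueness of KKT points.

For an index set $I$, we write $\Delta_I=\det M_{II}$, with $\Delta_\emptyset=1$. A minor is *off-diagonal* if its row and column sets are disjoint.

## 3. A Family of Reduced Formulations

We begin with a general closed convex cone $K$. Let $\mathbb R^n=T_1\oplus\dots\oplus T_\nu$ be an orthogonal splitting whose projections satisfy $P_iK\subset K$, and hence $P_iK^*\subset K^*$. Call any operator $\sum_i d_iP_i$ a *weight*. Weights commute, and those with nonnegative coefficients preserve $K$ and $K^*$. For $x\in K$ and $v\in K^*$, each $x^TP_iv$ is nonnegative, so

$$x^Tv=0\ \Longrightarrow\ x^TWv=0\ \text{ for every weight }W. \tag{5}$$

Let $D=\sum_i d_iP_i$ be a weight for which $DM$ is symmetric. The $d_i$ may have either sign or vanish. Let $P_0$ be the orthogonal projection onto $\ker D$, and set

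$$|D|=\sum_i|d_i|P_i,\qquad E=|D|+\epsilon P_0,\qquad E_\pm=\tfrac12(E\pm D).$$

**Lemma 1.** *The matrix $EM$ is monotone for all small $\epsilon>0$.*

*Proof.* Write $x=x_++x_-+x_0$ according to the signs of the $d_i$, and put $x_1=x_++x_-$. Since $DMx_0=M^TDx_0=0$, we have $x_1^TMx_0=0$ and

$$x^T|D|Mx=(x_+-x_-)^TDM(x_++x_-)=x_+^T|D|Mx_++x_-^T|D|Mx_-. \tag{6}$$

Let $M_\pm$ be the diagonal blocks of $M$ that correspond to $x_\pm$. On these blocks, $|D|M_\pm$ is symmetric and $M_\pm$ is similar to $|D|^{-1/2}(|D|M_\pm)|D|^{-1/2}$. Real eigenvalues of a monotone matrix are nonnegative, so $|D|M_\pm$ is positive semidefinite.

Thus (6) is a nonnegative quadratic form in $x_1$. Where it vanishes, we have $M_\pm x_\pm=0$, hence $(M+M^T)x_\pm=0$ by monotonicity, and hence $x_1^TMx_1=0$. It follows that (6) dominates $\epsilon x_1^TMx_1$ for small $\epsilon$. Then

$$x^TEMx\ge\epsilon(x_1^TMx_1+x_0^TMx)=\epsilon x^TMx\ge0.\qquad\square$$

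Fix such an $\epsilon$, and consider the convex QP

$$\min_x\ \tfrac14x^T(EM+M^TE)x-q^TE_+x\quad\text{subject to}\quad E_+x\in K,\ \ E_-(Mx-q)\in K^*. \tag{7}$$

Its Hessian equals $E_+M+M^TE_-$. With $w=Mx-q$, a primal-dual solution is therefore a feasible $x$ together with $u\in K$ and $v\in K^*$ such that

$$E_+(v-w)=M^TE_-(x-u),\qquad v^TE_+x=0,\qquad u^TE_-w=0. \tag{8}$$

Given such a triple, define

$$x^*=E^{-1}(E_+x+E_-u)\in K, \tag{9}$$

and let $\xi=x-x^*=E^{-1}E_-(x-u)$. We adapt the argument of [4, Theorem 3.1.2]. By (8), $M^TE\xi=E_+(v-w)$. Using Lemma 1, (5), and (8), we find

$$\begin{aligned}0\le\xi^TM^TE\xi&=(x-u)^TE^{-1}E_-E_+(v-w)\\&=-(E_+x)^TE^{-1}E_-w-(E_-u)^TE^{-1}E_+v.\end{aligned}$$

Both terms in the last line are nonpositive. Hence both vanish, and $(EM+M^TE)\xi=0$. Consequently,

$$E(Mx^*-q)=Ew+M^TE\xi=E_-w+E_+v\in K^*.$$

The inner product of this vector with (9) has four terms. Two have just been shown to vanish, and the other two vanish by (5) and (8). Applying (5) with $W=E^{-1}$, we conclude that $x^*$ solves (1).

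**Theorem 1.** *Let $M$ be monotone, let $K$ be a closed convex cone, let $D$ be a weight with $DM$ symmetric, and take $\epsilon$ as in Lemma 1. For every $q$, formula (9) maps the primal-dual solutions of (7) onto the solutions of (1). For $K=\mathbb R^n_+$ and diagonal $D$, this gives a reversible formulation of size $2n-\operatorname{rank}D$.*

*Proof.* One inclusion was shown above. If $x$ solves (1), then $u=x$ and $v=w$ satisfy (8), and $x^*=x$. For the orthant, delete the zero rows of $E_\pm$ from the constraints. Their multipliers appear in neither (8) nor (9). Index $i$ then contributes one constraint if $d_i\ne0$, and two otherwise. $\square$

The choice $D=0$ gives the standard QP, up to scaling. The choices $D=\pm(P_T-P_{T^\perp})$ give Wright's two QPs. For nonsingular $D$, (7) amounts to his QP for the row-scaled data $(|D|M,|D|q)$.

We also need a saving that uses no symmetry. It rests on the least-element property of Z-matrices, that is, matrices with nonpositive off-diagonal entries [5].

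**Lemma 2.** *If $M$ is a positive definite Z-matrix, then $\mu(M)\le2n-1$.*

*Proof.* For large $\gamma$, the program

$$\min_x\ \sum_{i<n}x_iw_i+\gamma x_n^2\quad\text{subject to}\quad w=Mx-q\ge0,\quad x_i\ge0\ \ (i<n)$$

is strictly convex. It suffices to show that the unique solution $x^*$ of (1) is optimal. Its value is $\gamma(x_n^*)^2$, and every feasible $x$ has value at least $\gamma x_n^2$. This settles the case $x_n^*=0$.

Otherwise, let $I\ni n$ be the support of $x^*$ and $I'$ its complement. For feasible $x$,

$$M_{II}(x-x^*)_I=w_I-M_{II'}x_{I'}\ge0.$$

A positive definite Z-matrix has a nonnegative inverse [4, Section 3.11], so $x_n\ge x_n^*>0$. $\square$

## 4. Lower Bounds

From now on $K=\mathbb R^n_+$. Fix a formulation of size $m$, and let $\Gamma$ be the set of triples $(q,p,\lambda)$ satisfying (4). It is the union of $2^m$ polyhedra $\Gamma_J$, on which $z_j=0$ for $j\in J$ and $y_j=0$ for $j\notin J$. With $x=R(q,p,\lambda)$ and $w=Mx-q$, the image of $\Gamma$ under $(x,w)$ is the set of all nonnegative complementary pairs.

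Let $V$ be the linear space of triples satisfying (4a) with $b$ and $c$ replaced by zero. It contains all differences of points of $\Gamma$. We regard $q,y,z,x,w$ and

$$g=B^T\lambda-C^Tp$$

as linear functions on $V$, where $x$ now means the linear part of $R$. Write $\pi=(x,w)$. For $v,v'\in V$, we have $y^Tz'=(Hp-Cq)^Tp'-\lambda^TBq'$. Symmetry of $H$ gives the reciprocity identity

$$\omega(v,v'):=y^Tz'-y'^Tz=q^Tg'-q'^Tg. \tag{10}$$

A subspace is *isotropic* if $\omega$ vanishes on it. For $I\subset\{1,\dots,n\}$, define

$$L_I=\{(x,w)\mid w_i=0\text{ for }i\in I,\ \ x_i=0\text{ for }i\notin I\}.$$

**Lemma 3.** *For each $I$, some isotropic subspace $V_I\subset V$ is mapped bijectively onto $L_I$ by $\pi$. Moreover, if $v\in V$ has $y=z=0$, then it has $q=x=w=g=0$.*

*Proof.* The orthant $L_I\cap\mathbb R^{2n}_+$ is covered by the images of the $\Gamma_J$, so one image contains a relatively open subset of $L_I$. The span of the differences of points of this $\Gamma_J$ is isotropic, and its image under $\pi$ contains $L_I$. Choose $V_I$ inside it. In particular, $\pi$ maps $V$ onto $\mathbb R^{2n}$, and $q$ maps $V$ onto $\mathbb R^n$.

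If $v$ has $y=z=0$, then $\Gamma+\mathbb Rv=\Gamma$. Since $\mathbb R^{2n}_+$ contains no line, $v$ has $x=w=0$, and so $q=0$. Now (10) gives $q'^Tg=0$ for every $q'$. $\square$

We may therefore factor out the vectors with $y=z=0$, and we keep the name $V$ for the quotient. Then $(y,z)$ embeds $V$ in $\mathbb R^{2m}$, where $\omega$ is nondegenerate. Hence *every isotropic subspace of $V$ has dimension at most $m$.* Put

$$\Lambda=\{v\in V\mid q=0\},\qquad N=\ker\pi\subset\Lambda.$$

Call $(u,a)\in\mathbb R^n\times\mathbb R^n$ a *linked pair* if $u^Tg=a^Tx$ on $\Lambda$. Equivalently, there is a vector $f$ such that

$$u^Tg=a^Tx+f^Tq\quad\text{on }V. \tag{11}$$

Linked pairs form a linear space. The next lemma shows that saving constraints forces this space to be large.

**Lemma 4.** *We have $\dim N\le m-n$. The projections of the space of linked pairs onto $u$ and onto $a$ both have dimension at least $2n-m$.*

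*Proof.* By (10), $\Lambda$ is isotropic. The function $x$ maps $\Lambda$ onto $\mathbb R^n$ with kernel $N$, so $\dim N\le m-n$. A vector $u$ occurs in a linked pair exactly when $u\perp g(N)$, which gives the first projection bound.

Likewise, $a$ occurs exactly when $a\perp x(N')$, where $N'=\Lambda\cap\ker g$. By (10), $N'+V_\emptyset$ is isotropic. The sum is direct because $q=-w$ is injective on $V_\emptyset$. Hence $\dim N'\le m-n$. $\square$

We can now prove the converse of Theorem 1.

**Theorem 2.** *Let $M$ be monotone. Then $n\le\mu(M)\le2n-r(M)$, and $\mu(M)=n$ if and only if $r(M)=n$. The least size of a reversible formulation is exactly $2n-r(M)$.*

*Proof.* The two inequalities follow from Lemma 4 and Theorem 1. It remains to show that $m\ge2n-r(M)$ whenever $m=n$ or the formulation is reversible.

In both cases, $\pi$ has a linear right inverse $\iota$ for which every $\iota(L_I)$ is isotropic. If $m=n$, then $N=0$, and we take $\iota=\pi^{-1}$. In the reversible case, write the reversing map as an affine map $(x,w)\mapsto(q,p,\lambda)$ and take its linear part. The affine map sends a relatively open subset of $L_I$ into a single $\Gamma_J$, which gives isotropy.

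The pullback of $\omega$ by $\iota$ thus vanishes on any two coordinate vectors, except possibly those of $x_i$ and $w_i$ for the same $i$. It therefore equals $x^TDw'-x'^TDw$ for a diagonal $D$. Since $\iota$ maps $\{w=Mx\}$ into the isotropic space $\Lambda$, the matrix $DM$ is symmetric. Finally, $\iota(\{Dw=0\})$ is isotropic of dimension $2n-\operatorname{rank}D$. So $m\ge2n-r(M)$. $\square$

By the proof of Lemma 1, $r(M)=n$ means that a positive row scaling of $M$ has the form (2) for some partition of the indices. Up to this scaling, then, Wright's hypothesis is necessary.

To go further, we derive identities that involve only $M$ and the linked pairs. For a sequence $P=(i_1,\dots,i_t)$ of distinct indices, put $M_P=M_{i_1i_2}\cdots M_{i_{t-1}i_t}$, with $M_P=1$ if $t=1$.

**Lemma 5.** *Let $(u,a)$ and $(u',a')$ be linked pairs. For each nonempty $I$,*

$$h_I:=\sum_P M_P\,(a_{i_1}u'_{i_t}-a'_{i_1}u_{i_t})=0,$$

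*where the sum is over all orderings $P=(i_1,\dots,i_t)$ of $I$.*

*Proof.* Let $A$ be the adjugate of $M_{II}$. We first show that

$$a_I^TAu'_I-a_I'^TAu_I=0. \tag{12}$$

There are $v,v'\in V_I$ with

$$(x_I,q)=(Au_I,\Delta_Iu),\qquad(x'_I,q')=(Au'_I,\Delta_Iu').$$

If $\Delta_I\ne0$, isotropy gives $u^Tg'=u'^Tg$. By (11),

$$a_I^TAu'_I+\Delta_If^Tu'=a_I'^TAu_I+\Delta_If'^Tu.$$

The same argument for $I=\emptyset$ gives $f^Tu'=f'^Tu$, and (12) follows.

If $\Delta_I=0$ and $A\ne0$, the range of $M_{II}$ has codimension one. The left side of (12) is bilinear and alternating in the two pairs, so we may assume that $u_I$ lies in this range. Then $Au_I=0$, and some $\tilde v\in V_I$ has $q=u$. Since $q'=0$, we get $0=\omega(\tilde v,v')=u^Tg'=a_I^TAu'_I$. Thus (12) holds in all cases.

The path expansion of cofactors [7] states that

$$A_{ik}=\sum_P(-1)^{|P|-1}M_P\,\Delta_{I\setminus P},$$

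where $P$ runs over sequences of distinct elements of $I$ from $i$ to $k$. Hence (12) reads

$$\sum_{\emptyset\ne I'\subset I}(-1)^{|I'|-1}\Delta_{I\setminus I'}\,h_{I'}=0.$$

Induction on $|I|$ completes the proof. $\square$

**Theorem 3.** *Let $M$ be monotone, with all off-diagonal minors of orders one and two nonzero. If $r(M)=n$, then $\mu(M)=n$. Otherwise, $\mu(M)\ge2n-2$.*

*Proof.* The first claim is part of Theorem 2. Suppose that $m\le2n-3$. We construct a nonsingular diagonal $D$ with $DM$ symmetric.

By Lemma 4, there are three linked pairs whose vectors $u$ are independent and whose vectors $a$ are not all zero. Collect their $i$th entries into $\mathbf u_i,\mathbf a_i\in\mathbb R^3$. The $\mathbf u_i$ span $\mathbb R^3$. In terms of the cross product, Lemma 5 says that

$$\sum_{P\text{ an ordering of }I}M_P\ \mathbf a_{i_1}\times\mathbf u_{i_t}=0. \tag{13}$$

Let $S=\{i\mid\mathbf u_i\ne0\}$, and write $i\sim k$ if $\mathbf u_i\times\mathbf u_k\ne0$. This graph on $S$ is complete multipartite with at least three classes. In particular, it is connected and every vertex has at least two neighbors.

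For $|I|=1$ and $|I|=2$, (13) gives

$$\mathbf a_i\times\mathbf u_i=0,\qquad M_{ik}\,\mathbf a_i\times\mathbf u_k+M_{ki}\,\mathbf a_k\times\mathbf u_i=0.$$

If $i\notin S$, then $\mathbf a_i\times\mathbf u_k=0$ for all $k$, so $\mathbf a_i=0$. If $i\in S$, then $\mathbf a_i=d_i\mathbf u_i$ for a scalar $d_i$, and

$$d_iM_{ik}=d_kM_{ki}\quad\text{whenever }i\sim k.$$

Some $d_i$ is nonzero, so by connectedness all are.

For $l\notin S$ and $i\sim k$, the set $I=\{i,k,l\}$ gives $d_iM_{il}M_{lk}=d_kM_{kl}M_{li}$. Hence the nonzero number $d_l:=d_iM_{il}/M_{li}$ does not depend on $i\in S$. This defines $D$. The matrix $G=DM$ satisfies $G_{ik}=G_{ki}$ when $i\sim k$, and also when exactly one of $i,k$ lies in $S$. Two cases remain.

First, let $i,l\in S$ be distinct, with $\mathbf u_l=\theta\mathbf u_i$. For $k\sim i$, identity (13) on $\{i,l,k\}$ reduces to

$$(G_{il}-G_{li})(M_{lk}-\theta M_{ik})\ \mathbf u_i\times\mathbf u_k=0.$$

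If $G_{il}\ne G_{li}$, two choices of $k$ produce a vanishing off-diagonal minor of order two, a contradiction.

Second, let $l,l'\notin S$ be distinct, and choose $i\sim k$. Only the four orderings of $\{i,k,l,l'\}$ with ends $i$ and $k$ contribute to (13). After multiplication by $d_ld_{l'}$, they give

$$(G_{ll'}-G_{l'l})(G_{il}G_{kl'}-G_{il'}G_{kl})\ \mathbf u_i\times\mathbf u_k=0.$$

The second factor is nonzero by hypothesis, so $G_{ll'}=G_{l'l}$. Thus $G$ is symmetric and $r(M)=n$. $\square$

## 5. Generic Matrices

We now examine the last two constraints. Call $M$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic. In this section $M$ is generic and monotone, so it is positive definite and all its minors are nonzero.

We use standard facts about matrices with positive principal minors [4, 10]. Problem (1) has a unique solution $x(q)$, which is continuous and positively homogeneous. It is linear on each of $2^n$ simplicial cones, the images of the orthants $L_I\cap\mathbb R^{2n}_+$, and these cones subdivide $\mathbb R^n$. For $i\notin I$, the cones of $I$ and $I\cup\{i\}$ share a facet, which we call the *wall* $W=(i,I)$ of index $i$. Near a relative interior point of $W$, block elimination gives

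$$x(q)=(\text{linear in }q)+\frac{\Delta_I}{\Delta_{I\cup\{i\}}}\,\xi_W\max(0,\ell_W^Tq), \tag{14}$$

where $\ell_W^Tq=q_i-M_{iI}M_{II}^{-1}q_I$ and $\xi_W=e_i-M_{II}^{-1}M_{Ii}$, the last term being padded with zeros.

A *principal pivot* exchanges $x_i$ with $w_i$ for some set of indices and rewrites $Mx-w=q$ in the same form, after an invertible linear change of $q$. It preserves monotonicity. It also preserves genericity, since it acts on $M$ as a rational involution. Formulations and linked pairs carry over: $u$ transforms like $q$, and $a^Tx$ is rewritten in the new $x$ modulo linear forms in $q$.

Let $\phi(q)$ be the optimal value of (3). The next lemma combines (11) with classical sensitivity arguments, which we include for completeness.

**Lemma 6.**

*(a) The function $\phi$ is quadratic on each of at most $2^m$ polyhedra that cover $\mathbb R^n$. For a linked pair $(u,a)$ and fixed $\tau>0$,*

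$$\phi(q+\tau u)-\phi(q)=\int_0^\tau a^Tx(q+su)\,ds+(\text{affine in }q). \tag{15}$$

*(b) For each $q$, the directional derivative $\phi'(q;\cdot)$ equals $\sigma_1-\sigma_2$, where the $\sigma_j$ are convex and piecewise linear. The differences of gradients of $\sigma_j$ lie in a subspace $Y_j$, with $\dim Y_1+\dim Y_2\le m-n$.*

*Proof.* (a) The full-dimensional projections $\Pi_J$ of the $\Gamma_J$ onto $q$ cover $\mathbb R^n$. For such a $J$, (10) shows that a direction in $\Gamma_J$ with $q=0$ has $g=0$. So $g$ is an affine function of $q$ on $\Gamma_J$. There $\phi$ equals the Lagrangian

$$\mathcal L=\tfrac12p^THp-(Cq+c)^Tp-\lambda^T(Fp-Bq-b),$$

whose differential along $\Gamma_J$ is $g^Tdq-z^Tdy=g^Tdq$. Thus $\phi$ is quadratic on $\Pi_J$, with gradient $g$. In particular, $\phi$ is continuous. By (11), $u^Tg-a^Tx-f^Tq$ is constant on $\Gamma$. Integration gives (15) for almost every $q$, and continuity gives it for all $q$.

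(b) The KKT points at $q$ are the saddle points of $\mathcal L$, so they form a product of a polyhedron of vectors $p$ and a polyhedron of vectors $\lambda$. If $(p,\lambda)$ and $(\hat p,\hat\lambda)$ are KKT points at $q$ and $q+\epsilon h$, the saddle inequalities give

$$(B^T\lambda-C^T\hat p)^Th\le\frac{\phi(q+\epsilon h)-\phi(q)}{\epsilon}\le(B^T\hat\lambda-C^Tp)^Th.$$

For small $\epsilon\ge0$, the points $q+\epsilon h$ lie in one $\Pi_J$. We may therefore let $(\hat p,\hat\lambda)$ tend to a KKT point at $q$ along a segment of $\Gamma_J$. It follows that

$$\phi'(q;h)=\max_\lambda\lambda^TBh-\max_p p^TCh,$$

with maxima over the two factors. Call these maxima $\sigma_1$ and $\sigma_2$. Since $x(q)$ is unique, the directions of the two factors span subspaces $N_1,N_2$ of $N$. We have $z=0$ on $N_1$ and $y=0$ on $N_2$, so $N_1\cap N_2=\{0\}$. Take $Y_j=g(N_j)$ and apply Lemma 4. $\square$

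Identity (15) can force $\phi$ to have many pieces.

**Lemma 7.** *Let $(u,a)$ be a linked pair, and let $S$ be a set of $k$ indices with $u_ia_i\ne0$ for $i\in S$. Suppose that the off-diagonal entries of $M_{SS}$ are algebraically independent over $\mathbb F=\mathbb Q(u_i,a_i,M_{ii}:i\in S)$. Then $k!\le4^m$.*

*Proof.* For walls $W=(i,I)$ with $I\cup\{i\}\subset S$, define

$$\alpha_W=\Delta_I\,a^T\xi_W,\qquad\beta_W=\Delta_I\,\ell_W^Tu,\qquad Z_W=\frac{\Delta_I\,\alpha_W}{\Delta_{I\cup\{i\}}\,\beta_W}\,\ell_W\ell_W^T.$$

Both $\alpha_W$ and $\beta_W$ are polynomials over $\mathbb F$ in the off-diagonal entries of $M_{SS}$. Their constant terms are nonzero, so neither vanishes at $M$.

*Step 1: the $Z_W$ are linearly independent over $\mathbb Q$.* Let $I\ne\emptyset$ and $l\in I$. Substitute $M_{il}=u_iM_{ll}/u_l$, and set the other off-diagonal variables to zero. Then $\beta_W$ vanishes, while $\alpha_W$ and the principal minors of $M_{SS}$ do not. So $M_{il}$ occurs in $\beta_W$, and $\beta_W$ divides none of those polynomials.

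Up to sign, $\beta_W$ is the determinant of $[M_{I\cup\{i\},I}\ \ u_{I\cup\{i\}}]$. It has total degree at most one in the variables of any one row or column. In a factorization, one factor therefore contains all $M_{il}$ with $l\in I$, and the other contains no variable from these columns and is constant. Thus $\beta_W$ is irreducible. Its variables determine $W$: their columns form $I$, and $i$ is their only row outside $I$.

It follows that the $(i,i)$ entry of $Z_W$ has a pole along $\beta_W$, and that no other $Z_{W'}$ has one. A linear relation over $\mathbb Q$ at $M$ is an identity of rational functions, so it cannot involve $Z_W$. The remaining matrices, with $I=\emptyset$, are nonzero multiples of distinct $e_ie_i^T$.

*Step 2: segments in direction $u$ can first meet the indices of $S$ in any prescribed order.* Label the order $1,\dots,k$, consider the LCP with matrix $M_{SS}$ and direction $u_S$, and put $t_j=x_j-w_j$. We claim that there are $q$ and $0=s_0<\dots<s_k$ such that, for each $j$, the function $t_j(q+su_S)$ is nonzero on $[0,s_{j-1}]$ and has the opposite sign at $s_j$.

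We use induction on $k$, assuming only that the principal minors are positive and that the direction is parallel to no wall. These assumptions pass to pivots and principal subproblems, and the case $k=0$ is vacuous. Since $u_S$ lies on no wall, $t_k(u_S)\ne0$. After a pivot on $k$, if necessary, $t_k(u_S)>0$. Take $q_1,\dots,q_{k-1}$ and $s_1,\dots,s_{k-1}$ from the induction hypothesis. Choose $q_k$ so negative that $x_k=0$ and $w_k>0$ on $[0,s_{k-1}]$. Since $t_k(q+su_S)/s\to t_k(u_S)$ as $s\to\infty$, any large $s_k$ proves the claim.

Extend $q$ to $\mathbb R^n$ with very negative entries outside $S$, so that those indices have $w_i>0$ on the whole segment $[q,q+s_ku]$. All these conditions are open in $q$. After a perturbation, the segment meets walls only in their relative interiors, and its ends lie off the walls and inside quadratic pieces of $\phi$. It first meets a wall of index $j$ between $s_{j-1}$ and $s_j$.

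*Step 3: counting.* The segment crosses $W$ at $s=-\ell_W^Tq/\ell_W^Tu$. Differentiating (15) twice and using (14), we get

$$\nabla^2\phi(q+s_ku)-\nabla^2\phi(q)=\sum_{W\text{ crossed}}\operatorname{sign}(\ell_W^Tu)\,Z_W. \tag{16}$$

The segment visits each cone at most once, and $u$ fixes the direction in which each wall is crossed. So the set of crossed walls determines their order. The $k!$ orders of Step 2 therefore give distinct sets of walls and, by Step 1, distinct sums (16). By Lemma 6(a), the left side of (16) takes at most $4^m$ values. $\square$

Each of the $2n$ variables in $q=Mx-w$ has its own column in $[M\ \ {-\mathrm{Id}}]$. Call a linked pair with $u\ne0$ and $a\ne0$ *exceptional* if, for one variable, $u$ is a multiple of its column and $a^Tx$ is a multiple of that same variable modulo linear forms in $q$.

**Lemma 8.** *If $n\ge10^{26}$ and $m<2n$, every linked pair with $u\ne0$ and $a\ne0$ is exceptional.*

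*Proof.* Any $n$ of the $2n$ columns are independent, so $u$ has at most one expansion in $n/2$ or fewer columns. For the same reason, a nonzero linear form in $q$ involves more than $n$ variables. Modulo such forms, $a^Tx$ thus has at most one expression in $n/2$ or fewer variables.

Suppose the pair is not exceptional. If both short representations exist, we can select a variable from the first and a different variable from the second. Pivot so that the former belongs to the new $x$ and the latter to the new $w$. If a short representation does not exist, omit the corresponding requirement. The new $u$ is an expansion in the columns of the new $w$, and the new $a$ is an expression in the new $x$. Neither is a short representation, so both have more than $n/2$ nonzero entries.

We can further arrange that the common support $S'$ of $u$ and $a$ has more than $n/4$ elements. This is clear if $\operatorname{supp}u\subset\operatorname{supp}a$. Otherwise, take $l$ with $u_l\ne0$ and $a_l=0$. A pivot on $l$ leaves $a$ unchanged and replaces $u_i$ by $u_i-M_{il}u_l/M_{ll}$ for $i\ne l$. Each index in $\operatorname{supp}a$ thus lies in $\operatorname{supp}u$ before or after this pivot, and we keep the better of the two.

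Adjoining the $2|S'|$ numbers $u_i,a_i$ to $\mathbb Q(M_{ii}:i\in S')$ lowers the transcendence degree of the off-diagonal entries of $M_{S'S'}$ by at most $2|S'|$. After deleting at most $2|S'|$ of these entries, the rest are algebraically independent over the enlarged field. The deleted positions form a graph on $S'$ of average degree at most four. By Turán's theorem [2], such a graph has an independent set $S$ of size $k\ge|S'|/5>n/20$.

Lemma 7 now gives $k!\le4^m<16^n$. But $k/e>16^{20}$, so $k!\ge(k/e)^k>16^n$, a contradiction. $\square$

**Theorem 4.** *Let $M$ be generic and monotone, of order $n\ge10^{26}$. Then $\mu(M)\in\{2n-1,2n\}$. Moreover:*

*(i) if $M$ is a Z-matrix, then $\mu(M)=2n-1$;*

*(ii) if every row of $M$ and of $M^{-1}$ has off-diagonal entries of both signs, then $\mu(M)=2n$.*

*Proof.* Suppose that $m\le2n-2$. By Lemma 4, the linked pairs with $a=0$, or with $u$ a multiple of one of the $2n$ columns, lie in finitely many proper subspaces of the space of linked pairs. A pair outside these subspaces contradicts Lemma 8. Hence $\mu(M)\ge2n-1$, and Lemma 2 gives (i).

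For (ii), suppose that $m=2n-1$. By Lemmas 4 and 8, there is an exceptional pair. A pivot on all indices replaces $M$ by $M^{-1}$ and preserves the hypothesis. We may therefore assume that $u=-e_n$ and that $a^Tx=\gamma w_n$ modulo linear forms in $q$, with $\gamma\ne0$.

Let $\bar x(h)$ solve the LCP formed by the first $n-1$ indices, with right-hand side $(h_1,\dots,h_{n-1})$. For small $h$ and all $s\ge1$, we have $w_n(h-se_n)=s+\psi(h)$, where

$$\psi(h)=\sum_{i<n}M_{ni}\bar x_i(h)-h_n.$$

Applying (15) at $q=h-e_n$ gives

$$\phi'(-(1+\tau)e_n;h)=\phi'(-e_n;h)+\tau\gamma\psi(h)+(\text{linear in }h). \tag{17}$$

The first term on the right is a fixed piecewise linear function. Take $\tau$ so large that each nonzero gradient jump of $\tau\gamma\psi$ exceeds all gradient jumps of that term in norm. Write the left side as $\sigma_1-\sigma_2$, by Lemma 6(b). At almost every point of a wall where $\gamma\psi$ has a convex kink, (17) has one too. There $\sigma_1$ must have a kink, so $\ell_W\in Y_1$. Similarly, a concave kink gives $\ell_W\in Y_2$.

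By (14), the wall $(i,\emptyset)$ with $i<n$ has normal $e_i$, and its kink has the sign of $\gamma M_{ni}$. Since $\dim Y_1+\dim Y_2\le n-1$, we conclude that

$$Y_1=\operatorname{span}\{e_i\mid i<n,\ \gamma M_{ni}>0\},\qquad Y_2=\operatorname{span}\{e_i\mid i<n,\ \gamma M_{ni}<0\}.$$

By hypothesis, we can choose $e_i\in Y_1$ and $e_l\in Y_2$. The function $\psi$ has a kink at the wall $(i,\{l\})$, because $M_{ni}M_{ll}-M_{nl}M_{li}\ne0$. Its normal $e_i-(M_{il}/M_{ll})e_l$ lies in neither $Y_1$ nor $Y_2$, a contradiction. $\square$

The threshold $10^{26}$ comes from the count in Lemma 8, and we have not tried to optimize it. For generic monotone matrices with $3\le n<10^{26}$, Theorem 3 gives $2n-2\le\mu(M)\le2n$, but we have not determined the exact value.

## 6. Examples

The following examples compare the results with Wright's condition and test their hypotheses.

**Example 1.** On the orthant, (2) requires $|M_{ik}|=|M_{ki}|$ for all $i,k$. A monotone tridiagonal matrix with nonzero sub- and superdiagonal entries usually violates this. The classical scaling $d_1=1$, $d_{i+1}=d_iM_{i,i+1}/M_{i+1,i}$ nevertheless gives $\mu(M)=n$.

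**Example 1A.** Suppose that

$$M=\begin{bmatrix}M_1&0\\M_2&M_3\end{bmatrix}$$

is monotone, where $M_1$ has order $k$ and is bisymmetric or as in Example 1. Extending its symmetrizing matrix $D$ by zeros, we obtain from Theorem 1 a formulation of size $2n-k$. No further assumption on $M_2$ or $M_3$ is needed.

**Example 2.** The Hilbert matrix $M_{ik}=1/(i+k-1)$ is symmetric positive definite, so $\mu(M)=n$. All its minors are nonzero. For $n\ge3$, change $M_{12}$ by a sufficiently small nonzero amount. The hypotheses of Theorem 3 persist, but now $M_{12}M_{23}M_{31}\ne M_{21}M_{32}M_{13}$. Hence $r(M)<n$ and $\mu(M)\ge2n-2$.

**Example 3.** For $n\ge3$, let

$$M=\mathbf 1\mathbf 1^T+\operatorname{diag}\left(\begin{bmatrix}2&1\\0&3\end{bmatrix},\ \mathrm{Id}_{n-2}\right).$$

This matrix is positive definite and has no zero entries. Symmetry of $DM$ would force all $d_i$ to be equal and $2d_1=d_2$. So $r(M)=0$, and $\mu(M)>n$ by Theorem 2.

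Form $\bar M$ and $\bar q$ by replacing the second row of $M$ and of $q$ with the average of the first two. Then $\bar M$ is symmetric positive definite. With $w=Mx-q$, consider the strictly convex QP

$$\min_{x\ge0,\ s\ge0}\ \tfrac12x^T\bar Mx-\bar q^Tx+\tfrac12\zeta^2,\qquad\text{where }\zeta=s+\tfrac12(w_1-w_2).$$

The partial derivatives in $s,x_1,x_2$ are $\zeta$, $w_1+\zeta$, and $w_2-s$. For $i\ge3$, the derivative in $x_i$ is $w_i$. At the minimizer, there are two cases.

- If $w_1\ge w_2$, then $s=0$ and $w_1+\zeta\ge w_1\ge w_2\ge0$, so $x_1w_1=x_2w_2=0$.
- If $w_1<w_2$, then $\zeta=0$, $w_1\ge0$, and $w_2-s=(w_1+w_2)/2>0$, so $x_1w_1=0$ and $x_2=0$.

In both cases $x$ solves (1), so $\mu(M)=n+1$. For $n=3$, the bound $2n-2$ of Theorem 3 is attained. For $n\ge4$, the example shows that the hypothesis on minors of order two cannot be dropped. Every reversible formulation of this $M$ needs $2n$ inequalities.

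**Example 4.** Let $M=\mathrm{Id}+\epsilon A$, where each row of $A$ has off-diagonal entries of both signs and $\epsilon>0$ is small. Since $M^{-1}=\mathrm{Id}-\epsilon A+O(\epsilon^2)$, all matrices near $M$ are positive definite and satisfy the sign condition in Theorem 4(ii). For $n\ge10^{26}$, almost all of them need $2n$ inequalities. If instead all off-diagonal entries of $A$ are negative, then for the same $n$, almost all matrices near $M$ need exactly $2n-1$.

## References

1. M. Aghassi, D. Bertsimas, and G. Perakis. Solving asymmetric variational inequalities via convex optimization. *Operations Research Letters*, 34:481–490, 2006.
2. N. Alon and J. H. Spencer. *The Probabilistic Method.* Wiley, fourth edition, 2016.
3. A. Bemporad and T. Tatarenko. On solving monotone linear-quadratic generalized Nash equilibrium problems via quadratic programming. arXiv:2608.07336, 2026.
4. R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem.* Academic Press, San Diego, 1992.
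5. R. W. Cottle and A. F. Veinott, Jr. Polyhedral sets having a least element. *Mathematical Programming*, 3:238–249, 1972.
6. A. Hempel, P. J. Goulart, and J. Lygeros. Every continuous piecewise affine function can be obtained by solving a parametric linear program. In *European Control Conference*, pages 2657–2662, 2013.
7. J. S. Maybee, D. D. Olesky, P. van den Driessche, and G. Wiener. Matrices, digraphs, and determinants. *SIAM Journal on Matrix Analysis and Applications*, 10:500–519, 1989.
8. D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14:124–143, 1996.
9. S. M. Robinson. A reduction method for variational inequalities. *Mathematical Programming, Series A*, 80:161–169, 1998.
10. H. Samelson, R. M. Thrall, and O. Wesler. A partition theorem for Euclidean $n$-space. *Proceedings of the American Mathematical Society*, 9:805–807, 1958.
11. S. J. Wright. On reduced convex QP formulations of monotone LCPs. *Mathematical Programming, Series A*, 90:459–473, 2001.
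12. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
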